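# A Short Proof of the False-Alarm Bound for Distributed Change Detection via Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Xie proved an exponential lower bound on the average run length (ARL) of a change detection procedure in which $N$ sensors run average consensus on their CUSUM statistics. We give a short, self-contained proof of their theorem. The consensus statistic is dominated by an average of $N$ independent single-sensor variables, and one Chernoff bound finishes the argument. The resulting inequality holds at every threshold $b$ and contains the original theorem as a special case. It also gives $\mathrm{ARL}\ge c\,b^{-N}e^{Nb}$, which has the exact exponent, and shows that the procedure is first-order asymptotically optimal.

## 1 Introduction

A sensor network without a fusion center must detect a change using only messages between neighbors. Liu, Zhang and Xie [6] proposed that each sensor compute its own CUSUM statistic, track the network average of these statistics by consensus, and raise an alarm when its estimate reaches a threshold. Their main result, Theorem 1 of [6], bounds the average run length (ARL) to a false alarm from below, with an exponent that grows linearly in the number of sensors.

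In this paper we prove that theorem in three short steps. The difficulty is that the consensus error is unbounded, involves all the sensors, and depends on the same data as the CUSUM statistics. We charge each sensor's share of the error to that sensor's own CUSUM statistic. The enlarged statistics remain independent, and the charge costs only a constant factor in the usual bound on their exponential moments. For completeness, we also give a short proof of the bound in [6] on the expected detection delay (EDD).

### 1.1 Related work

The only earlier proof we know is the one in [6]. It truncates all log-likelihood ratios up to a time horizon, estimates a sum of random-walk tail probabilities in two regimes, and discretizes the ways of dividing the threshold among the sensors. It then balances the truncation level, the mesh and the horizon. None of these steps is needed here. We keep one idea from the proof of Lemma 3 in [6]: unroll the consensus recursion and bound each CUSUM increment by the absolute log-likelihood ratio.

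The centralized counterpart of the procedure is Mei's sum of CUSUM statistics [8]. For rules of that type, Liu, Zhang and Mei [5] bound the ARL by an exponential moment and a union bound over time. Fellouris, Bayraktar and Lai [3, Lemma 4] argue similarly with Erlang tails. Our last step is this argument. Bounding the maximum in the CUSUM statistic by a sum is also standard, being the usual comparison with the Shiryaev–Roberts statistic.

A different consensus version of Page's test is studied in [2], and consensus-based hypothesis tests are analyzed in [1, 4]. In hypothesis testing the statistic is linear in the log-likelihood ratios, so for given weights its moment generating function factors over sensors and time. Our domination makes the same factorization available for the nonlinear statistic of [6].

### 1.2 Background

Let $\mathcal P_1\ne\mathcal P_2$ be the distributions before and after the change, with densities $f_1$ and $f_2$, and let $L=\log(f_2/f_1)$. The CUSUM statistic [9] of observations $\mathbf x^1,\mathbf x^2,\dots$ is defined by $y^0=0$ and $y^t=\max\{y^{t-1}+L(\mathbf x^t),0\}$. The recursion gives

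$$
|y^t-y^{t-1}|\le |L(\mathbf x^t)|,\qquad y^t=\max_{0\le j\le t}\ \sum_{k=1}^{j}L(\mathbf x^{t+1-k}),\tag{1}
$$

where an empty sum is zero.

## 2 Distributed consensus detection procedure

We recall the procedure of [6]. Sensor $v\in\{1,\dots,N\}$ observes $\mathbf x_v^t$ at time $t$, independently over sensors and time. The observations have law $\mathcal P_1$ before the change-point $\tau$. From time $\tau$ on, those at affected sensors have law $\mathcal P_2$.

Let $y_v^t$ be the CUSUM statistic of sensor $v$, and let $\mathbf y^t=(y_1^t,\dots,y_N^t)^{\mathrm T}$. The consensus statistics and the stopping time with threshold $b>0$ are

$$
\mathbf z^0=\mathbf 0,\qquad \mathbf z^t=\mathbf W(\mathbf z^{t-1}+\mathbf y^t-\mathbf y^{t-1}),\qquad T_s=\inf\{t\ge1:\max_v z_v^t\ge b\}.\tag{2}
$$

The weight matrix satisfies the following conditions:

- (i) $\mathbf W$ is nonnegative, and its off-diagonal entries are positive exactly on the links of the network.
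- (ii) $\mathbf W=\mathbf W^{\mathrm T}$.
- (iii) $\mathbf W\mathbf 1=\mathbf 1$.
- (iv) $\lambda<1$, where $\lambda=\lambda_2(\mathbf W)$ is the second largest eigenvalue modulus ($\lambda=0$ if $N=1$).

## 3 Theoretical analysis of ARL and EDD

Let $\mathrm{ARL}=\mathbb E[T_s\mid\tau=\infty]$ and $\mathrm{EDD}=\mathbb E[T_s\mid\tau=1]$, where in the latter all sensors are affected. Write $\mathbb E_i$ for expectation over one observation with law $\mathcal P_i$. The assumptions are those of [6]:

1. The pair $(\mathcal P_1,\mathcal P_2)$ is common to all sensors.
2. For $i=1,2$, the variable $L$ is sub-Gaussian under $\mathcal P_i$, with mean $\mu_i$ and parameter $\sigma_i^2$:
$$\mathbb E_i e^{sL}\le \exp(s\mu_i+s^2\sigma_i^2/2)\qquad\text{for all } s\in\mathbb R.$$

Since $\mathcal P_1\neq\mathcal P_2$, we have $\mu_1<0<\mu_2$. In [6], $\sigma_i^2$ is called the variance, but it enters the proofs as the sub-Gaussian parameter in Hoeffding's inequality. The two agree when $L$ is Gaussian. Section 4 shows that the variance reading is false in general, and proves it in every case where it is true. In asymptotic statements, $N$, $\mathbf W$, $\mathcal P_1$ and $\mathcal P_2$ are fixed.

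**Theorem 1 (Lower bound for ARL).** *Let $\theta>0$ satisfy $\rho:=\mathbb E_1e^{\theta L}<1$, and put*

$$
A=\mathbb E_1e^{\theta(N+1)|L|},\qquad M=\frac{(A/\rho)^{\lambda/(1-\lambda)}}{1-\rho}.
$$

*Then for every $b>0$,*

$$
\mathrm{ARL}\ \ge\ \frac{e^{\theta Nb}}{2M^N}.\tag{3}
$$

*In particular, as $b\to\infty$,*

$$
\begin{aligned}
\mathrm{ARL}\ge\exp\bigg\{&\frac{(-\mu_1)b}{\sigma_1^2}\Big[2N-2\Big(\frac N{N+1}\Big)^2\Big]\\
&+\Big[\frac{\sqrt{-\mu_1}\,\mu_1\lambda}{\sigma_1^2(1-\lambda)}\Big(4N^2-4N\Big(\frac N{N+1}\Big)^2\Big)+o(1)\Big]\sqrt b\bigg\}.
\end{aligned}\tag{4}
$$

The constant $A$ is finite by Assumption 2, because $e^{|x|}\le e^x+e^{-x}$. Inequality (4) is Theorem 1 of [6]. It follows from (3) with $\theta$ equal to

$$
\theta_*=\frac{-2\mu_1}{\sigma_1^2}\Big(1-\frac{N}{(N+1)^2}\Big).\tag{5}
$$

In (3) the matrix $\mathbf W$ affects only a constant factor, so the loss of order $\sqrt b$ in (4) can be dropped. All proofs are in the appendix.

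The next statement is Theorem 2 of [6] with a rate for the error term.

**Theorem 2 (Upper bound for EDD).** *As $b\to\infty$, $\ \mathrm{EDD}\le b/\mu_2+O(\sqrt b)$.*

Taking $\theta$ close to $1$ in (3) gives the trade-off between the two quantities.

**Corollary 1 (ARL and EDD).** *There is a constant $c>0$ such that*

$$
\mathrm{ARL}\ge c\,b^{-N}e^{Nb}\qquad\text{for all } b\ge2.\tag{6}
$$

*Consequently, for large $\gamma$, the threshold $b=N^{-1}\log\gamma+2\log\log\gamma$ gives $\mathrm{ARL}\ge\gamma$ and*

$$
\mathrm{EDD}\le\frac{\log\gamma}{N\mu_2}\,(1+o(1)).
$$

Corollary 1 of [6] has an additional factor $1/\theta_*$. This factor exceeds $1$, because $1=\mathbb E_1e^L\le e^{\mu_1+\sigma_1^2/2}$.

The proof of Theorem 2 also bounds the worst-case delay

$$\sup_\tau\ \operatorname{ess\,sup}\ \mathbb E\big[(T_s-\tau+1)^+\mid\text{data before }\tau\big]$$

for a simultaneous change at all sensors. Lorden [7] showed that every rule with $\mathrm{ARL}\ge\gamma$, even a centralized one, has worst-case delay at least $(1-o(1))\log\gamma/(N\mu_2)$. The procedure is therefore first-order asymptotically optimal for such a change, as suggested without proof in [6].

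## 4 Examples

**Gaussian mean shift.** Take $\mathcal P_1=\mathcal N(0,1)$, $\mathcal P_2=\mathcal N(1,1)$, $N=4$ and $\lambda=0.9$, as in the experiments of [6]. The exponent in (4) is approximately $3.36\,b-171\sqrt b$, whereas (6) gives $\log\mathrm{ARL}\ge 4b-4\log b-O(1)$.

**Sharpness of the exponent.** By [3, Lemma 4], the rule that stops when $\sum_v y_v^t\ge h$ has ARL of order at most $e^h$. Since $\sum_vz_v^t=\sum_vy_v^t$, the time $T_s$ occurs no later than this rule with $h=Nb$. Together with (6), this gives

$$
\log\mathrm{ARL}=Nb+O(\log b).\tag{7}
$$

**Variance in place of the sub-Gaussian parameter.** Suppose that $\sigma_1^2$ in (4) and (5) is read as the variance of $L$ under $\mathcal P_1$. By (7), inequality (4) then holds if and only if $\theta_*\le1$. This condition can fail even for bounded $L$. For $\mathcal P_1=\mathrm{Bernoulli}(0.01)$ and $\mathcal P_2=\mathrm{Bernoulli}(1/2)$, the mean is $\mu_1\approx-0.637$ and the variance is $0.0099(\log 99)^2\approx0.209$. Hence $\theta_*>4.5$ for every $N$.

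## 5 Conclusion

The false-alarm bound of [6] follows from a pathwise comparison with independent single-sensor statistics, a bound on their exponential moment, and a union bound over time. The same argument gives an explicit inequality at every threshold and the exact exponential growth rate of the ARL.

## Appendix

### A.1 Proof of Theorem 1

Assume there is no change. Fix $t\ge1$ and count time backwards: for $1\le k\le t$, let $X_{v,k}=L(\mathbf x_v^{t+1-k})$ and $D_{v,k}=y_v^{t+1-k}-y_v^{t-k}$.

**Step 1: domination by independent variables.** Unrolling (2) gives $z_u^t=\sum_{v}\sum_{k=1}^t(\mathbf W^k)_{uv}D_{v,k}$. Here $\sum_kD_{v,k}=y_v^t$, and $|D_{v,k}|\le|X_{v,k}|$ by (1). The spectral theorem gives $|(\mathbf W^k)_{uv}-1/N|\le\|\mathbf W^k-\mathbf 1\mathbf 1^{\mathrm T}/N\|_2=\lambda^k$. Therefore

$$
N\max_u z_u^t\le\sum_{v=1}^NU_v,\qquad\text{where}\quad U_v=y_v^t+N\sum_{k=1}^t\lambda^k|X_{v,k}|.
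$$

Each $U_v$ depends only on the data of sensor $v$, so $U_1,\dots,U_N$ are independent.

**Step 2: the exponential moment.** For $\delta\in\{0,1\}$ and $a\in[0,1]$ we have $\delta L+aN|L|\le(1-a)\delta L+a(N+1)|L|$. By Hölder's inequality and $\rho<1$,

$$
\mathbb E_1e^{\theta(\delta L+aN|L|)}\le\rho^{\delta(1-a)}A^a\le\rho^\delta(A/\rho)^a.
$$

By (1), $e^{\theta y_v^t}\le\sum_{j=0}^t\exp\big(\theta\sum_{k\le j}X_{v,k}\big)$. Since the $X_{v,k}$ are independent and $A/\rho\ge1$,

$$
\mathbb Ee^{\theta U_v}\le\sum_{j=0}^t\prod_{k=1}^t\mathbb E_1e^{\theta(1_{\{k\le j\}}L+\lambda^kN|L|)}\le\sum_{j=0}^t\rho^j\prod_{k=1}^t(A/\rho)^{\lambda^k}\le M.
$$

**Step 3: union bound over time.** By Steps 1 and 2 and Markov's inequality, $\mathbb P(\max_uz_u^t\ge b)\le q:=M^Ne^{-\theta Nb}$ for every $t$. Hence $\mathbb P(T_s\le x)\le qx$ for all real $x\ge0$, and

$$
\mathrm{ARL}=\int_0^\infty\mathbb P(T_s>x)\,dx\ge\int_0^{1/q}(1-qx)\,dx=\frac1{2q}.
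$$

This is (3).

To obtain (4), take $\theta=\theta_*$. Since $0<\theta_*<-2\mu_1/\sigma_1^2$, Assumption 2 gives $\rho<1$, and so $\log\mathrm{ARL}\ge\theta_*Nb-O(1)$. The first term in the exponent of (4) is exactly $\theta_*Nb$. The explicit coefficient of $\sqrt b$ is nonpositive because $\mu_1<0$, and the $O(1)$ is absorbed in $o(1)\sqrt b$. $\square$

### A.2 Proof of Theorem 2

Let $\tau=1$ and $S_t=\sum_{k=1}^t\sum_vL(\mathbf x_v^k)$. From $\mathbf 1^{\mathrm T}\mathbf W=\mathbf 1^{\mathrm T}$, (2) and (1), we get $\sum_vz_v^t=\sum_vy_v^t\ge S_t$. Thus $T_s>t$ implies $S_t<Nb$.

Put $s=b^{-1/2}$ and $m=\mu_2-s\sigma_2^2/2$, which is positive for large $b$. By Assumption 2,

$$\mathbb P(T_s>t)\le e^{sNb}\,\mathbb Ee^{-sS_t}\le e^{sN(b-mt)}.$$

Summing over $t\ge0$ gives

$$
\mathrm{EDD}\le1+\int_0^\infty\min\{1,e^{sN(b-mx)}\}\,dx=1+\frac bm+\frac1{sNm}=\frac b{\mu_2}+O(\sqrt b).
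$$

For general $\tau$, (1) gives $y_v^t\ge\sum_{k=\tau}^tL(\mathbf x_v^k)$ for $t\ge\tau$, whatever the earlier data. The same calculation therefore bounds the worst-case delay. $\square$

### A.3 Proof of Corollary 1

The function $\rho(\theta)=\mathbb E_1e^{\theta L}$ is convex, with $\rho(1)=1$ and $\rho(1/2)=\int\sqrt{f_1f_2}<1$. For $b\ge2$, take $\theta=1-1/b$. Convexity, Jensen's inequality and $\theta\le1$ give, respectively,

$$
1-\rho(\theta)\ge\frac{2\,(1-\rho(1/2))}b,\qquad\rho(\theta)\ge e^{\theta\mu_1}\ge e^{\mu_1},\qquad A\le\mathbb E_1e^{(N+1)|L|}.
$$

Thus $M\le Cb$ with $C$ independent of $b$. Since $e^{\theta Nb}=e^{Nb-N}$, inequality (3) yields (6).

At the stated threshold, the right side of (6) equals $c\,\gamma\,(\log\gamma)^{2N}b^{-N}$, which exceeds $\gamma$ for large $\gamma$. The delay bound follows from Theorem 2. $\square$
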